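\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ba}{\bm a}\newcommand{\bc}{\bm c}\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}\newcommand{\bs}{\bm s}\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}\newcommand{\bx}{\bm x}\newcommand{\bz}{\bm z}
\newcommand{\bD}{\bm D}\newcommand{\bG}{\bm G}\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}\newcommand{\bt}{\bm\theta}\newcommand{\vt}{\bm\vartheta}
\newcommand{\bp}{\bm\psi}\newcommand{\cL}{\mathcal L}\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathbb P}\newcommand{\one}{\mathbf 1}\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\title{Subquadratic Width Suffices for (Stochastic) Gradient Descent on Kolmogorov--Arnold Networks}
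\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Arnold Networks (KANs) are routinely trained to nearly zero loss by gradient methods. Gao and Tan proved global linear convergence for two-layer KANs of width about $\sigma^{-4}$ for gradient descent (GD) and $\sigma^{-8}$ for stochastic gradient descent (SGD), where $\sigma$ is the least eigenvalue of the expected Gram matrix. For comparable two-layer networks and arbitrary data, the best exponent known to us is $2$. We go below this exponent without changing the algorithm or weakening the rate. For a fixed KAN architecture with a polynomial basis, a tanh or sigmoid transformation and Gaussian initialization, width $O(\sigma^{-4/3-\epsilon})$ suffices for both GD and SGD. With uniform initialization, width $O(\sigma^{-1-\epsilon})$ suffices for every smooth basis. The exponent $4/3$ is the exact worst-case threshold for stability of the least Gram eigenvalue on the ball in which training takes place. Under Gao and Tan's general assumptions alone, we show that the optimal exponent is $2$.
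\end{abstract}

\section{Introduction}
The Kolmogorov--Arnold representation theorem~\cite{kolmogorov} writes every continuous function on $[0,1]^n$ in the form
\[
f(\bx)=\sum_{q=1}^{2n+1}\Phi_q\Big(\sum_{p=1}^n\phi_{p,q}(x_p)\Big)
\]
with continuous univariate $\Phi_q$ and $\phi_{p,q}$. Liu et al.~\cite{kan} turned this formula into the Kolmogorov--Arnold Network (KAN) by allowing arbitrary width and depth and learning each univariate function in a fixed basis. A common variant combines a polynomial basis with a tanh transformation~\cite{cheb}. Gradient methods fit such networks almost exactly, although the loss is not convex. We ask: \textit{how wide must a KAN be for this to be guaranteed?}

Gao and Tan~\cite{gt} gave the first answer, using the neural tangent kernel (NTK)~\cite{jacot,du}. Let $\sigma$ be the least eigenvalue of the expected Gram matrix of $N$ samples, and let $n_d$ be the number of basis functions. They proved that gradient descent (GD) converges linearly once the hidden dimension $m$ satisfies
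\begin{equation}\label{eq_gt}
m\gtrsim\frac{n_d^7n^3}{\sigma^4}\Big(n_d^2+\log^2\frac m\delta\Big)\log\frac N\delta .
\end{equation}
Their condition for stochastic gradient descent (SGD) with batch size $b$ scales as $(N/b)^3\sigma^{-8}$. They left open whether these dependencies can be improved or are sharp. Later, Eshtehardian et al.~\cite{eyk} reduced the width for KANs in which only the first layer is trained. Wang et al.~\cite{wang} obtained polylogarithmic width for the logistic loss, under a margin assumption and with a sublinear rate.

For two-layer perceptrons with smooth activations, bounding the change of the Jacobian, as Oymak and Soltanolkotabi do~\cite{os19,os20}, leads to width $\sigma^{-2}$. This is also the exponent in Gao's recent analysis of tanh networks with both layers trained~\cite{gao26}. Lyu~\cite{lyu} needs $\sigma^{-3}$ for bounded initializations and general linear observations. Widths subquadratic in $N$ are known under assumptions on the data together with suitably scaled or structured initializations~\cite{song,bombari}. We know of no exponent below $2$ for the square loss, arbitrary data and the NTK initialization.

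The barrier is easy to describe. Training moves the parameters by about $\sigma^{-1/2}$. This can change the Jacobian by about $(m\sigma)^{-1/2}$, which is less than its smallest singular value $\sigma^{1/2}$ only if $m>\sigma^{-2}$. We show that the Jacobian changes much less in the directions in which it is small, once a few neurons are discarded. Our contributions are the following.

\noindent(i) For polynomial bases with tanh or sigmoid, GD converges linearly at width $O(\sigma^{-4/3-\epsilon})$, with the model, initialization and algorithm of~\cite{gt}. With uniform initialization, $O(\sigma^{-1-\epsilon})$ suffices for all smooth bases. The constants depend on the architecture but not on the samples (Theorem~\ref{thm_main}).

\noindent(ii) The same exponents hold for SGD with any batch size (Theorem~\ref{thm_sgd}).

\noindent(iii) Under only the assumptions of~\cite{gt}, width $n^2n_d^5\sigma^{-2}$ suffices up to logarithms for GD and SGD (Theorems~\ref{thm_general} and~\ref{thm_sgd_general}), and the exponent $2$ is necessary (Theorem~\ref{thm_lower}). The stability estimate behind the exponent $4/3$ is also sharp (Theorem~\ref{thm_sharp}).

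\section{Preliminaries}
This section fixes the notation, the network and the training problem, which follow~\cite{gt}.

\subsection{Notation}
Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\|F\|_\gamma$ for the $L^2$ norm under the standard Gaussian measure. Throughout, $\delta,\tilde\delta\in(0,1/2)$ and $\epsilon\in(0,1)$.

We use two kinds of constants. The symbols $\lesssim,\gtrsim,\simeq$ hide factors that depend only on the bound $C_0$ in Assumption~\ref{as_bounded}. The letter $C$ denotes a sufficiently large constant that may also depend on the \emph{architecture} $(n,n_d,\phi,\{b_k\})$ and on fixed exponents such as $\epsilon$. No constant depends on $m$, $N$, $b$, $\delta$, $\tilde\delta$ or the samples.

\subsection{Kolmogorov--Arnold Networks}
Let $b_1,\dots,b_{n_d}$ be basis functions and $\phi$ a transformation function. Put $d=nn_d$, $\bu(\bx)=(b_k(x_p))_{p\in[n],k\in[n_d]}\in\R^d$, $\psi_k=b_k\circ\phi$ and $\bp=(\psi_k)_{k\in[n_d]}$. The two-layer KAN is
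\[
f(\bx;\bt)=\frac1{\sqrt m}\sum_{q=1}^m\bc_q^\top\bp\big(\ba_q^\top\bu(\bx)\big).
\]
We call $\bt_q=(\ba_q,\bc_q)\in\R^{d+n_d}$ the $q$-th neuron. All entries of $\bt=(\bt_1,\dots,\bt_m)$ are trained. They are initialized independently, either from $\mathcal N(0,1)$ as in~\cite{gt} or uniformly on $[-1,1]$.

\subsection{Problem Formulation}
Given samples $\{(\bx_i,y_i)\}_{i=1}^N$, set $\bu_i=\bu(\bx_i)$, $f_i=f(\bx_i;\cdot)$ and $s_i=(f_i-y_i)/\sqrt N$. The loss, Jacobian and Gram matrix are
\[
\cL=\|\bs\|^2,\qquad \bD=[\nabla s_1,\dots,\nabla s_N],\qquad \bG=\bD^\top\bD .
\]
Thus $\nabla\cL=2\bD\bs$ and $\|\nabla\cL\|^2\ge4\lambda_{\min}(\bG)\cL$. For a single neuron $\vt=(\ba,\bc)$, let $\bJ(\vt)$ be the matrix with columns $N^{-1/2}\nabla_{\vt}[\bc^\top\bp(\ba^\top\bu_i)]$. Then
\[
\bG(\bt)=\frac1m\sum_{q=1}^m\bJ(\bt_q)^\top\bJ(\bt_q).
\]
The expected Gram matrix $\bG^\infty=\E\,\bG(\bt(0))$ does not depend on $m$. Its extreme eigenvalues are $\sigma=\sigma_{\min}$ and $\sigma_{\max}$. We write $\cL(t)$ for $\cL(\bt(t))$, and likewise for other quantities. Finally, $\B(R)=\{\bt:\|\bt-\bt(0)\|\le R\}$.

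\section{Convergence Analysis for GD}\label{sec_gd}
Here we study the iteration $\bt(t+1)=\bt(t)-\eta\nabla\cL(t)$. The main task is to bound $\bG$ from below on a ball of radius about $\sigma^{-1/2}$. The proofs are in Appendix~\ref{app_gd}.

\begin{assumption}\label{as_pos}
$\sigma>0$.
\end{assumption}

\begin{assumption}\label{as_bounded}
Each $\psi_k$ is twice continuously differentiable, and $|\psi_k|,|\psi_k'|,|\psi_k''|\le C_0$ on $\R$. Also $|b_k(x_{i,p})|\le C_0$ and $|y_i|\le C_0$.
\end{assumption}

These are the assumptions of~\cite{gt}, with the bounds on the data made explicit. To go below the exponent $2$ we add a condition on the network alone.

\begin{assumption}\label{as_smooth}
One of the following holds.

\noindent{\rm(G)} The initialization is Gaussian, $\phi$ is tanh or the sigmoid, $n_d\ge2$, and $\{b_k\}$ is a basis of the polynomials of degree less than $n_d$. In this case set $\kappa=1/3$.

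\noindent{\rm(U)} The initialization is uniform and each $\psi_k$ is infinitely differentiable. In this case set $\kappa=0$.
\end{assumption}

Case (G) is the principal example of~\cite[Lemma~1]{gt} and includes Chebyshev KANs. We begin with routine estimates at initialization.

\begin{lemma}\label{lem_init}
Under Assumption~\ref{as_bounded} there are
\[
K\simeq nn_d^2,\qquad M\simeq\sqrt{n_d+\log(m/\delta)},\qquad H\simeq nn_d^{3/2}M/\sqrt m
\]
such that $N\sigma\le\operatorname{tr}\bG^\infty\le K$ and the following holds. If $m\ge\log(N/\delta)$, then with probability at least $1-\delta/2$, for all $i$, $q$ and $\bt$,
\begin{gather*}
\cL(0)\lesssim n_d\log(1/\delta),\qquad\|\bc_q(0)\|\le M,\qquad\|\nabla f_i(\bt(0))\|^2\le K/4,\\
\|\nabla f_i(\bt)-\nabla f_i(\bt(0))\|\le H\|\bt-\bt(0)\|,\qquad
\|\nabla^2f_i(\bt)\|\le H\Big(1+\frac{\|\bt-\bt(0)\|}M\Big).
\end{gather*}
\end{lemma}

The next inequality is the analytic core of the paper. It limits how fast a combination of tanh features can grow if it is small in Gaussian mean square.

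\begin{lemma}\label{lem_cubic}
Let $\be,\bu_1,\dots,\bu_N\in\R^d$ be any vectors of norm at most $U$ with $\be^\top\bu_i=1$ for all $i$. Let $F(\ba)=\sum_i\nu_i\tanh(\ba^\top\bu_i)$, where $\sum_i|\nu_i|\le1$. For every $\alpha\in(0,1)$, $\beta>\alpha^3$ and integer $j\ge0$,
\[
\|\nabla^jF(\ba)\|\le C\,\|F\|_\gamma^{\alpha}\,e^{\beta\|\ba\|^2/4}\qquad\text{for all }\ba\in\R^d,
\]
where $C$ depends only on $d,U,\alpha,\beta,j$.
\end{lemma}

Smoothness alone gives this inequality for $\beta>\alpha$, which would not take us below width $\sigma^{-2}$. The cube comes from the poles of tanh and from the direction $\be$, which exists in a KAN because the basis spans the constants. It determines our exponent through
\[
\lim_{\alpha\uparrow1}\frac{1-\alpha}{1-\alpha^3}=\frac13 .
\]
We use it to compare the contribution of one neuron with $\bG^\infty$, in all directions at once.

\begin{lemma}\label{lem_envelope}
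Under Assumptions~\ref{as_pos}--\ref{as_smooth} there are numbers $1\le A\le C\sigma^{-\epsilon}$ and $1\le\Gamma\le C\sigma^{-\kappa-\epsilon}$ and a function $w\ge0$ of one neuron with the following properties. Under the initial law, $\E w\le A$ and $\E[w\one_{w>\Gamma}]\le1/20$. For all $\bv\in\R^N$, all $\vt$ in the support of that law and all $\vt'$ with $\|\vt'-\vt\|\le A^{-1/2}$,
\begin{align}
\|\bJ(\vt)\bv\|^2&\le w(\vt)\,\bv^\top\bG^\infty\bv,\label{eq_env1}\\
\|(\bJ(\vt')-\bJ(\vt))\bv\|^2&\le w(\vt)\,\|\vt'-\vt\|^2\,\bv^\top\bG^\infty\bv.\label{eq_env2}
\end{align}
\end{lemma}

Inequality~\eqref{eq_env1} is a leverage bound of the kind used for random features~\cite{avron}. It shows that few neurons cannot carry much of $\bG^\infty$. Inequality~\eqref{eq_env2} controls the neurons that move little. Counting the others, as is done in analyses of ReLU networks~\cite{als,os20}, gives the stability estimate.

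\begin{lemma}\label{lem_stable}
Under Assumptions~\ref{as_pos}--\ref{as_smooth}, let $R>0$ and $m\ge C\sigma^{-\kappa-\epsilon}(R^2+\log(1/\delta))$. With probability at least $1-\delta/2$, we have $\bG(\bt)\succeq\frac12\bG^\infty$ for all $\bt\in\B(R)$.
\end{lemma}

This bound is one-sided and relative. It does not assert that $\|\bG(\bt)-\bG^\infty\|$ is of order $\sigma$, as the argument of~\cite{gt} requires. We next add a descent inequality.

\begin{lemma}\label{lem_regular}
Under Assumptions~\ref{as_pos}--\ref{as_smooth}, let $\bar L\ge\log(1/\delta)$, $R=3\sqrt{\bar L/\sigma}$ and $m\ge C\sigma^{-1-\kappa-\epsilon}\bar L^2$. With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem_init} hold, $\bG\succeq\frac\sigma2\bI$ and $\max_i\|\nabla f_i\|^2\le K$ on $\B(2R)$, and
\begin{equation}\label{eq_smooth}
\cL(\bt+\bm\Delta)\le\cL(\bt)+\langle\nabla\cL(\bt),\bm\Delta\rangle+3K\|\bm\Delta\|^2
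\end{equation}
whenever $\bt\in\B(R)$, $\cL(\bt)\le\bar L$ and $\|\bm\Delta\|\le\sqrt{\bar L/K}$.
\end{lemma}

The last ingredient is the standard path-length argument; see~\cite{os19}.

\begin{lemma}\label{lem_trap}
Let $\cL(0)\le\bar L$ and $R=3\sqrt{\bar L/\sigma}$. Suppose that every $\bt\in\B(R)$ with $\cL(\bt)\le\bar L$ satisfies $\bG(\bt)\succeq\frac\sigma2\bI$ and
\begin{equation}\label{eq_descent}
\cL(\bt-\eta\nabla\cL(\bt))\le\cL(\bt)-\tfrac\eta2\|\nabla\cL(\bt)\|^2 .
\end{equation}
Then GD stays in $\B(R)$, converges to a zero of $\cL$, and satisfies $\cL(t)\le(1-\eta\sigma)^t\cL(0)$.
\end{lemma}

Together these lemmas give our main result.

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{as_pos}--\ref{as_smooth}, let $0<\eta\le1/(6K)$ and
\[
m\ge C\log^2\frac1\delta\cdot
\begin{cases}\sigma^{-4/3-\epsilon}&\text{in case {\rm(G)}},\\ \sigma^{-1-\epsilon}&\text{in case {\rm(U)}}.\end{cases}
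\]
With probability at least $1-\delta$, GD converges to a global minimizer and
\begin{equation}\label{eq_rate}
\cL(t)\le(1-\eta\sigma)^t\cL(0)\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\textbf{Proof Sketch.} As long as $\bG\succeq\frac\sigma2\bI$, the path of GD has length $O(\sigma^{-1/2})$. So only $O(A/\sigma)$ neurons move by more than a small multiple of $A^{-1/2}$. Discard these, and also the neurons with $w>\Gamma$. The first group costs a fraction $O(A\Gamma/(m\sigma))$ of $\bG^\infty$ and the second a small constant fraction. By~\eqref{eq_env2}, the remaining neurons keep most of their initial contribution. Hence $m$ of order $A\Gamma/\sigma$ is enough.

For a fixed architecture, Theorem~\ref{thm_main} lowers the exponent in~\eqref{eq_gt} from $4$ to $4/3+\epsilon$, uniformly over the data. This is the dominant parameter: always $1/\sigma\ge N/K$, and tanh networks on low-dimensional data have superpolynomially small eigenvalues~\cite{psg}. We do not claim that $C$ is polynomial in $n$ and $n_d$. When these are large, the following bound may be preferable. It follows the Jacobian method of~\cite{os19,os20} and does not need Assumption~\ref{as_smooth}.

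\begin{theorem}\label{thm_general}
Under Assumptions~\ref{as_pos} and~\ref{as_bounded}, let $0<\eta\le1/(6\sigma_{\max})$ and
\begin{equation}\label{eq_general}
m\gtrsim\frac{n^2n_d^4}{\sigma^2}\Big(n_d+\log\frac m\delta\Big)\log\frac1\delta .
\end{equation}
Then~\eqref{eq_rate} holds with probability at least $1-\delta$.
\end{theorem}

Every factor in~\eqref{eq_general} is at most its counterpart in~\eqref{eq_gt}, up to constants. The condition $\eta\lesssim1/\sigma_{\max}$ is the one from which~\cite{gt} derives its step size.

\section{Convergence Analysis for SGD}\label{sec_sgd}
We now consider $\bt(t+1)=\bt(t)-\eta\bg_t$, where $\bg_t$ is the gradient at $\bt(t)$ of
\[
\tilde\cL_t=\frac1b\sum_{i\in\mathcal I_t}(f_i-y_i)^2
\]
and the $\mathcal I_t$ are independent uniform subsets of $[N]$ of size $b$. As in~\cite{gt}, we bound the expected loss on the event $\cE$ that a stopping time is infinite. Expectations and $\PP(\cE)$ refer to the mini-batches, given the initialization. The proofs are in Appendix~\ref{app_sgd}.

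\begin{theorem}\label{thm_sgd}
Under Assumptions~\ref{as_pos}--\ref{as_smooth}, let $0<\eta\le b\sigma/(24K^2)$ and
\[
m\ge C\sigma^{-1-\kappa-\epsilon}\,\tilde\delta^{-2}\log^2(1/\delta).
\]
With probability at least $1-\delta$ over the initialization, there is an event $\cE$ with $\PP(\cE)\ge1-\tilde\delta$ such that $\E[\cL(t)\one_\cE]\le(1-\eta\sigma)^t\cL(0)$ for all $t\ge0$.
\end{theorem}

The conclusion is that of~\cite[Theorem~2]{gt}. In case (G) and for a fixed architecture, the width drops from $(N/b)^3\sigma^{-8}\tilde\delta^{-6}$ to $\sigma^{-4/3-\epsilon}\tilde\delta^{-2}$, and the step may be larger by a factor of order $N$. The proof combines Lemma~\ref{lem_regular} with the usual one-step estimate~\cite{bbm}. It treats the drift and the martingale part of the path separately, as is also done in~\cite{gao26}.

At quadratic width, the step size need not depend on $\sigma$ or $b$ at all.

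\begin{theorem}\label{thm_sgd_general}
Under Assumptions~\ref{as_pos} and~\ref{as_bounded}, let $0<\eta\le1/(4K)$ and $\ell=\log(4K/(\sigma\tilde\delta^2))$. Suppose that~\eqref{eq_general} holds with its right side multiplied by $\ell$. With probability at least $1-\delta$ over the initialization, there is an event $\cE$ with $\PP(\cE)\ge1-\tilde\delta$ such that
\[
\E[\cL(t)\one_\cE]\le\frac{2K}\sigma(1-\eta\sigma)^t\cL(0)\qquad\text{for all }t\ge0.
\]
\end{theorem}

Up to logarithms and architecture factors, this needs $1/\sigma$ iterations, against $N/(b\sigma^2)$ in~\cite{gt}. The idea of allowing large steps by tracking the distance to the interpolating set is due to Liu et al.~\cite{aiming}. Our confinement argument keeps the width at $\sigma^{-2}$, up to a factor logarithmic in $1/\sigma$ and $1/\tilde\delta$.

\section{Sharpness of the Exponents}\label{sec_lower}
This section gives two lower bounds for Gaussian initialization, proved in Appendix~\ref{app_lower}. The first shows that Assumptions~\ref{as_pos} and~\ref{as_bounded} alone cannot give an exponent below $2$.

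\begin{theorem}\label{thm_lower}
Let $n=n_d=N=1$, $x_1=y_1=1$, $b_1(z)=z$ and $\phi(z)=\omega^{-2}\sin(\omega z)$ with $\omega\ge1$. Then Assumption~\ref{as_bounded} holds with $C_0=1$, and $\frac12\omega^{-2}\le\sigma\le\omega^{-2}$. For all $m$ and $\eta>0$, with probability at least $1-64m\sigma^2$,
\[
\cL(t)\ge\tfrac4{25}\cL(0)>0\qquad\text{for all }t\le1/(48\eta\sigma^2).
\]
\end{theorem}

If $\eta\le1/\sigma$, the last such $t$ has $\eta\sigma t\ge1/(48\sigma)-1$. So for small $\sigma$ and $m\le\sigma^{-2}/128$, both~\eqref{eq_rate} and the rate of~\cite{gt} fail with probability at least $1/2$. Since $N=1$, the example covers SGD too. Here $\phi$ varies with $\sigma$, so there is no conflict with Theorem~\ref{thm_main}.

The second bound shows that $\kappa=1/3$ cannot be lowered in Lemma~\ref{lem_stable}.

\begin{theorem}\label{thm_sharp}
Let $n=1$, $n_d=2$, $(b_1,b_2)=(1,z)$, $\phi=\tanh$ and $0<\epsilon<1/3$. There is a sequence of sample sets in $[0,1]$ with $\sigma>0$ and $\sigma\to0$ along which the following holds. If $m\le\sigma^{-4/3+\epsilon}$, then with probability tending to one there is $\bt$ with
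\[
\|\bt-\bt(0)\|=o(\sigma^{-1/2})\qquad\text{and}\qquad\lambda_{\min}(\bG(\bt))=o(\sigma).
\]
\end{theorem}

Thus no argument that keeps $\lambda_{\min}(\bG)$ of order $\sigma$ on all of $\B(\sigma^{-1/2})$ can beat $4/3$. The theorem does not say that GD visits such a point.

\section{Conclusion and Future Works}
Under the general assumptions of Gao and Tan, the optimal width for linear convergence at the NTK rate is $\sigma^{-2}$ up to logarithms. For polynomial KANs with tanh or sigmoid, $\sigma^{-4/3-\epsilon}$ suffices, and with uniform initialization $\sigma^{-1-\epsilon}$ suffices.

Three questions remain. The first is whether GD with Gaussian initialization keeps this rate below width $\sigma^{-4/3}$; by Theorem~\ref{thm_sharp}, a proof would have to use more than the length of the trajectory. The second is whether a subquadratic exponent is possible with constants polynomial in $n$ and $n_d$. The third is the extension to the physics-informed losses of~\cite{gt}, which we have not treated.

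\appendix
\section{Proofs for Section~\ref{sec_gd}}\label{app_gd}
We use two standard tools. The first is the matrix Chernoff inequality~\cite[Theorem~1.1]{tropp}, in the following form. Let $\bar{\bm X}$ be the average of $m$ i.i.d.\ positive semidefinite $N\times N$ matrices of norm at most $\Gamma$, with $\mu_-\bI\preceq\E\bar{\bm X}\preceq\mu_+\bI$. For $0<t<1$,
\begin{equation}\label{eq_chernoff}
\begin{split}
\PP\big(\lambda_{\min}(\bar{\bm X})\le(1-t)\mu_-\big)&\le Ne^{-t^2m\mu_-/(2\Gamma)},\\
\PP\big(\lambda_{\max}(\bar{\bm X})\ge2\mu_+\big)&\le Ne^{-m\mu_+/(3\Gamma)}.
\end{split}
\end{equation}

The second is an interpolation inequality. Let $\Phi$ be smooth on a ball $B(\bz,h)\subset\R^p$ with $h\le1$, and let its derivatives of order $k$ be bounded by a constant. Let $O$ be the part of the ball in one orthant with vertex $\bz$. For $j<k$,
\begin{equation}\label{eq_interp}
h^j\sup_{B(\bz,h)}\|\nabla^j\Phi\|\le C\big(h^{-p/2}\|\Phi\|_{L^2(O)}+h^k\big),
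\end{equation}
where $C$ depends only on $p$, $k$ and that constant. Indeed, the Taylor polynomial $P$ of degree $k-1$ at $\bz$ satisfies $h^j\|\nabla^j(\Phi-P)\|\le Ch^k$ on the ball. Scaling and the equivalence of norms on polynomials give $h^j\sup\|\nabla^jP\|\le Ch^{-p/2}\|P\|_{L^2(O)}$.

Since $\sigma\le K$, raising the exponent of $1/\sigma$ in an upper bound only changes the constant $C$. We use this without comment.

\subsection{Proof for Lemma~\ref{lem_init}}
We have $\|\bu_i\|\lesssim\sqrt{nn_d}$ and $\|\bp\|,\|\bp'\|,\|\bp''\|\lesssim\sqrt{n_d}$. With $z_{qi}=\ba_q^\top\bu_i$,
\[
\nabla_{\bc_q}f_i=m^{-1/2}\bp(z_{qi}),\qquad\nabla_{\ba_q}f_i=m^{-1/2}\,\bc_q^\top\bp'(z_{qi})\,\bu_i .
\]
Condition on all $\ba_q(0)$. The norm of $(f_i/\sqrt N)_i$ has mean at most $C_0\sqrt{n_d}$ and is $(C_0/\sqrt m)$-Lipschitz in each of the $mn_d$ outer coefficients. Gaussian concentration, or McDiarmid's inequality in the uniform case, gives the bound on $\cL(0)$ with probability $1-\delta/6$.

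For each $i$, the variables $\bc_q(0)^\top\bp'(z_{qi}(0))$ are independent and sub-Gaussian with variance proxy $C_0^2n_d$. This gives $\operatorname{tr}\bG^\infty\lesssim nn_d^2$. By Bernstein's inequality and $m\ge\log(N/\delta)$, the average of their squares is $\lesssim n_d$ for all $i$ with probability $1-\delta/6$. This bounds $\|\nabla f_i(\bt(0))\|$.

Choose $M\ge1$ of the stated order with $\PP(\|\bc_q(0)\|>M)\le(\delta/6m)^2$, and take a union bound over $q$. The bound on the gradient difference follows from
\[
\bc_q^\top\bp'(z)-\bc_q(0)^\top\bp'(z')=(\bc_q-\bc_q(0))^\top\bp'(z)+\bc_q(0)^\top(\bp'(z)-\bp'(z')).
\]
Finally, $\nabla^2f_i$ is block diagonal with blocks of norm $\lesssim m^{-1/2}nn_d^{3/2}(1+\|\bc_q\|)$, and $\|\bc_q\|\le M+\|\bt-\bt(0)\|$. \qed

\subsection{Proof for Lemma~\ref{lem_cubic}}
Put $\varepsilon=\|F\|_\gamma\le1$ and let $\tau\in(0,1)$. Constants may depend on the auxiliary parameters, which are fixed in Step~4 in terms of $U,\alpha,\beta$.

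\emph{Step 1: a first pointwise bound.} The derivatives of $F$ of each order are bounded in terms of $U$. Apply~\eqref{eq_interp} with $k$ large and $h=\min\{1,\|F\|_{L^2(B(\ba,1))}^{1/(k+d/2)}\}$. This gives
\begin{equation}\label{eq_local}
\|\nabla^jF(\ba)\|\le C\|F\|_{L^2(B(\ba,1))}^{1-\tau}.
\end{equation}
Hence it suffices to prove the lemma for $j=0$: the general case follows by inserting that one, with slightly larger $\alpha$ and slightly smaller $\beta$, into~\eqref{eq_local}. Moreover $\|F\|_{L^2(B(\ba,1))}\le C\varepsilon e^{(\|\ba\|+1)^2/4}$, so
\begin{equation}\label{eq_crude}
|F(\ba)|\le C\varepsilon^{1-\tau}e^{\|\ba\|^2/4}.
\end{equation}

\emph{Step 2: local frequencies of the coefficients.} Fix $\ba$ and set $z_i=\ba^\top\bu_i$, $\mu=(1+1/\tau)U^2/4$ and $W=4\mu+2$. For $y,\xi\in\R$ define
\[
T(y,\xi)=\sum_i\nu_ie^{\ii\xi z_i-W(z_i-y)^2}.
\]
We claim that for every $\lambda\in(0,1]$,
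\begin{equation}\label{eq_T}
|T(y,\xi)|\le C_\lambda\,\varepsilon^{1-\tau}\exp\Big(\frac{\pi|\xi|}{2\lambda}+\lambda^2\Big[\frac{1+\tau}4\|\ba\|^2+2\mu y^2\Big]\Big).
\end{equation}
Let $l=\pi/(2\lambda)$ and $g(z)=e^{\ii\xi z-W(z-y)^2}$. For real $z$, the function $x\mapsto\tanh(\lambda(x-z))$ has period $2\ii l$. Its only pole in the strip $0\le\operatorname{Im}x\le2l$ is $z+\ii l$, with residue $1/\lambda$. Integrating it against $g(x-\ii l)$ around the strip gives
\[
g(z)=\frac\lambda{2\pi\ii}\int_\R\tanh(\lambda(z-x))\,[g(x+\ii l)-g(x-\ii l)]\,dx .
\]
Since $\be^\top\bu_i=1$, we have $\sum_i\nu_i\tanh(\lambda(z_i-x))=F(\lambda(\ba-x\be))$. Also $|g(x\pm\ii l)|\le e^{l|\xi|+Wl^2-W(x-y)^2}$. Therefore
\[
|T(y,\xi)|\le C_\lambda e^{l|\xi|}\int_\R|F(\lambda(\ba-x\be))|\,e^{-W(x-y)^2}dx .
\]
Now~\eqref{eq_T} follows from~\eqref{eq_crude}, from $W>2\mu$, and from
\[
\tfrac14\|\ba-x\be\|^2\le\tfrac{1+\tau}4\|\ba\|^2+2\mu y^2+2\mu(x-y)^2 .
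\]

\emph{Step 3: local frequencies of tanh.} Define
\[
S(y,\xi)=\int_\R\tanh(z)\,e^{-\ii\xi z-W(z-y)^2}dz .
\]
For any $0<h<\pi/2<Y$,
\begin{equation}\label{eq_S}
|S(y,\xi)|\le C_{h,Y}\big(e^{-h|\xi|-Wy^2/2}+e^{-Y|\xi|}\big).
\end{equation}
By conjugation we may assume $\xi\ge0$. Move the contour to $\operatorname{Im}z=-Y$ for $|\operatorname{Re}z|\ge1$ and to $\operatorname{Im}z=-h$ for $|\operatorname{Re}z|\le1$, joining the pieces by two vertical segments. No pole is crossed, and tanh is bounded on the new contour. The two half-lines contribute at most $Ce^{-Y\xi}$. On the three segments, $|e^{-\ii\xi z}|\le e^{-h\xi}$ and $(\operatorname{Re}z-y)^2\ge y^2/2-1$. This proves~\eqref{eq_S}.

\emph{Step 4: synthesis.} Fourier inversion gives $\tanh(z_i)e^{-W(z_i-y)^2}=\frac1{2\pi}\int S(y,\xi)e^{\ii\xi z_i}d\xi$. Multiply by $\nu_ie^{-W(z_i-y)^2}$, sum over $i$ and integrate over $y$. We obtain
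\[
\sqrt{\frac\pi{2W}}\,F(\ba)=\frac1{2\pi}\iint S(y,\xi)\,T(y,\xi)\,d\xi\,dy .
\]
By~\eqref{eq_S}, $|F(\ba)|\le C(I_1+I_2)$, where
\[
I_1=\iint e^{-h|\xi|-Wy^2/2}|T|\,d\xi\,dy,\qquad I_2=\iint e^{-Y|\xi|}|T|\,d\xi\,dy .
\]
Choose $\alpha<\alpha'<\lambda<1$ with $\lambda^3<\beta$. Then choose $\tau$ with $\alpha'(1-\tau)\ge\alpha$ and $\lambda^3(1+\tau)\le\beta$, and $h$ with $\alpha'\pi/(2\lambda)<h<\pi/2$. Since $|T|\le1$, we have $|T|\le|T|^{\alpha'}$. By~\eqref{eq_T} and $W/2-2\mu=1$,
\[
I_1\le C\varepsilon^\alpha e^{\beta\|\ba\|^2/4}\iint e^{-(h-\alpha'\pi/(2\lambda))|\xi|-y^2}d\xi\,dy\le C\varepsilon^\alpha e^{\beta\|\ba\|^2/4}.
\]

For $I_2$, put $\varrho=\max\{0,|y|-U\|\ba\|\}$. As $|z_i|\le U\|\ba\|$, we have $|T|\le e^{-W\varrho^2}$, and so $|T|\le|T|^{\alpha'}e^{-(1-\alpha')W\varrho^2}$. Also $y^2\le2U^2\|\ba\|^2+2\varrho^2$. Use~\eqref{eq_T} with $\lambda$ replaced by a number $\lambda_0\in(0,1)$ so small that
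\[
\lambda_0^2(1+4\mu U^2)\le\beta/8,\qquad4\mu\lambda_0^2\le(1-\alpha')W/2,
\]
and take $Y=\pi/(2\lambda_0)+1$. Then
\[
I_2\le C\varepsilon^\alpha e^{\beta\|\ba\|^2/8}\iint e^{-|\xi|-(1-\alpha')W\varrho^2/2}d\xi\,dy\le C\varepsilon^\alpha(1+\|\ba\|)e^{\beta\|\ba\|^2/8}.
\]
This is at most $C\varepsilon^\alpha e^{\beta\|\ba\|^2/4}$. \qed

\subsection{Proof for Lemma~\ref{lem_envelope}}
By homogeneity let $\|\bv\|=1$. Put $\nu_i=v_i/\sqrt N$, so that $\sum_i|\nu_i|\le1$. Define
\[
\bm\Psi(\ba)=\sum_i\nu_i\bp(\ba^\top\bu_i),\qquad\Phi(\vt)=\bJ(\vt)\bv=\nabla_{\vt}[\bc^\top\bm\Psi(\ba)].
\]
Let $\varepsilon^2=\bv^\top\bG^\infty\bv=\E\|\Phi\|^2\in[\sigma,K]$. For~\eqref{eq_env1} and~\eqref{eq_env2} it suffices to show that $\|\Phi\|^2+\|\nabla\Phi\|^2\le w(\vt)\varepsilon^2$ on $B(\vt,A^{-1/2})$.

\emph{Case (G).} The sigmoid equals $(1+\tanh(z/2))/2$. So in both cases $\psi_k(z)=P_k(\tanh(sz))$, where $s\in\{1,1/2\}$ and $\{P_k\}$ is a basis of the polynomials of degree less than $n_d$. Since $\{b_k\}$ spans the constants, there is a vector $\be$, depending only on the architecture, with $\be^\top(s\bu_i)=1$ for all $i$. Put $F(\ba)=\sum_i\nu_i\tanh(s\ba^\top\bu_i)$ and $\bar\nu=\sum_i\nu_i$.

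The derivative $\tanh^{(j)}$ is a polynomial in tanh of degree exactly $j+1$. Hence $\bm\Psi$ and the vector $(\bar\nu,F,\partial_{\be}F,\dots,\partial_{\be}^{n_d-2}F)$ are related by a fixed invertible matrix. Because $\bm\Psi$ is the $\bc$-block of $\Phi$, it follows that $|\bar\nu|+\|F\|_\gamma\le C\varepsilon$. It also follows that
\[
\|\Phi\|+\|\nabla\Phi\|\le C(1+\|\bc\|)\Big(|\bar\nu|+\sum_{j=0}^{n_d}\|\nabla^jF(\ba)\|\Big).
\]

Take $\alpha\in(0,1)$ and $\alpha^3<\beta<\beta_1<\beta_2<1$. By Lemma~\ref{lem_cubic} and $\varepsilon^{2\alpha}\le\sigma^{\alpha-1}\varepsilon^2$,
\[
\|\Phi\|^2+\|\nabla\Phi\|^2\le C\sigma^{\alpha-1}(1+\|\bc\|^2)\,e^{\beta\|\ba\|^2/2}\,\varepsilon^2 .
\]
On $B(\vt,1)$ the right side is at most $w(\vt)\varepsilon^2$, where $w(\vt)=C\sigma^{\alpha-1}e^{\beta_1\|\vt\|^2/2}$. Since $\beta_1<1$, we may take $A=C\sigma^{\alpha-1}$. With $r=1/\beta_2$ we have $r\beta_1<1$, so
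\[
\E[w\one_{w>\Gamma}]\le\Gamma^{1-r}\,\E w^r\le C\,\Gamma^{1-r}\sigma^{-r(1-\alpha)}.
\]
This is at most $1/20$ when $\Gamma$ is a large constant times $\sigma^{-(1-\alpha)/(1-\beta_2)}$. Finally choose $\alpha$ close to $1$, and then $\beta_2$ close to $\alpha^3$, so that $1-\alpha\le\epsilon$ and $(1-\alpha)/(1-\beta_2)\le1/3+\epsilon$.

\emph{Case (U).} Let $p=d+n_d$ and $h=\min\{1,\sigma^{1/(2k)}\}$, so that $h^k\le\varepsilon$. The derivatives of $\Phi$ of order $k$ are bounded by $C$ on $[-2,2]^p$. For $\vt\in[-1,1]^p$, some orthant $O$ of $B(\vt,h)$ lies in $[-1,1]^p$, and so $\|\Phi\|_{L^2(O)}\le2^{p/2}\varepsilon$. By~\eqref{eq_interp},
\[
\|\Phi\|^2+\|\nabla\Phi\|^2\le Ch^{-p-2}\varepsilon^2\qquad\text{on }B(\vt,h).
\]
Take $w\equiv A=\Gamma=Ch^{-p-2}$, which gives $A^{-1/2}\le h$, and take $k\ge(p+2)/(2\epsilon)$. \qed

\subsection{Proof for Lemma~\ref{lem_stable}}
Apply Lemma~\ref{lem_envelope} with $\epsilon/2$. Since $N\le K/\sigma$, the hypothesis gives $m\ge C\Gamma(AR^2+\log(N/\delta))$ with $C$ as large as we wish. Write $w_q=w(\bt_q(0))$, $\bJ_q=\bJ(\bt_q(0))$ and $Q_0=\{q:w_q\le\Gamma\}$.

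By~\eqref{eq_env1}, the i.i.d.\ matrices $\one_{q\in Q_0}(\bG^\infty)^{-1/2}\bJ_q^\top\bJ_q(\bG^\infty)^{-1/2}$ have norm at most $\Gamma$ and mean at least $(1-\E[w\one_{w>\Gamma}])\bI\succeq0.95\bI$. Apply~\eqref{eq_chernoff} to them and to the scalars $w_q\one_{q\in Q_0}$. With probability at least $1-\delta/2$,
\[
\frac1m\sum_{q\in Q_0}\bJ_q^\top\bJ_q\succeq0.9\,\bG^\infty,\qquad\frac1m\sum_{q\in Q_0}w_q\le2A .
\]

On this event, take any $\bt\in\B(R)$ and any $\bv$ with $\bv^\top\bG^\infty\bv=1$. Let $Q$ consist of those $q\in Q_0$ with $\|\bt_q-\bt_q(0)\|^2\le1/(200A)$. Then $|Q_0\setminus Q|\le200AR^2$. By~\eqref{eq_env1} and~\eqref{eq_env2},
\begin{gather*}
\frac1m\sum_{q\in Q}\|\bJ_q\bv\|^2\ge0.9-\frac{200AR^2\Gamma}m\ge0.81,\\
\frac1m\sum_{q\in Q}\|(\bJ(\bt_q)-\bJ_q)\bv\|^2\le\frac{2A}{200A}=0.01 .
\end{gather*}
The neurons outside $Q$ contribute nonnegative terms to $\bv^\top\bG(\bt)\bv$. The triangle inequality therefore gives $\bv^\top\bG(\bt)\bv\ge(0.9-0.1)^2>1/2$. \qed

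\subsection{Proof for Lemma~\ref{lem_regular}}
The width condition allows us to apply Lemma~\ref{lem_init}, and Lemma~\ref{lem_stable} with radius $2R$. We have $M^2\le C(\bar L+\log m)$ and $\log m\le Cm^{\epsilon/(1+\epsilon)}$. So the width condition also gives $m\ge C(M^2\bar L+\bar L^2)/\sigma$ with $C$ as large as we wish. Hence $2HR\le\sqrt K/2$ and $H(1+2R/M)\le K/\sqrt{\bar L}$. By Lemma~\ref{lem_init}, on $\B(2R)$,
\[
\|\bD\|^2\le\max_i\|\nabla f_i\|^2\le K,\qquad\max_i\|\nabla^2f_i\|\le K/\sqrt{\bar L}.
\]
The segment from $\bt$ to $\bt+\bm\Delta$ lies in $\B(2R)$, because $\sigma\le K$. On this segment $\|\bs\|\le2\sqrt{\bar L}$, and so
\[
\|\nabla^2\cL\|\le2\|\bD\|^2+2\|\bs\|\max_i\|\nabla^2f_i\|\le6K .
\]
Taylor's theorem gives~\eqref{eq_smooth}. \qed

\subsection{Proof for Lemma~\ref{lem_trap}}
Suppose that $\bt(t)\in\B(R)$ and $0<\cL(t)\le\bar L$; if $\cL(t)=0$, the iteration is stationary. Then $\|\nabla\cL(t)\|^2\ge2\sigma\cL(t)$, so~\eqref{eq_descent} gives $\cL(t+1)\le(1-\eta\sigma)\cL(t)$. It also gives
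\begin{equation}\label{eq_path}
\sqrt{\cL(t)}-\sqrt{\cL(t+1)}\ge\frac{\eta\|\nabla\cL(t)\|^2}{4\sqrt{\cL(t)}}\ge\sqrt{\sigma/8}\;\eta\|\nabla\cL(t)\| .
\end{equation}
Summing over the steps so far, the path up to time $t+1$ has length at most $\sqrt{8\bar L/\sigma}<R$. The claims follow by induction, since a path of finite length converges. \qed

\subsection{Proof for Theorem~\ref{thm_main}}
Take $\bar L\simeq n_d\log(1/\delta)$ at least as large as $\log(1/\delta)$ and the bound on $\cL(0)$ in Lemma~\ref{lem_init}. Apply Lemma~\ref{lem_regular}. If $\bt\in\B(R)$ and $\cL(\bt)\le\bar L$, then $\eta\|\nabla\cL(\bt)\|\le2\eta\sqrt{K\bar L}\le\sqrt{\bar L/K}$. So~\eqref{eq_smooth} applies to $\bm\Delta=-\eta\nabla\cL(\bt)$, and it yields~\eqref{eq_descent} because $3K\eta\le1/2$. Lemma~\ref{lem_trap} completes the proof. \qed

\subsection{Proof for Theorem~\ref{thm_general}}\label{app_general}
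Condition~\eqref{eq_general} says $m\gtrsim K^2M^2\sigma^{-2}\log(1/\delta)$. Since $K/\sigma\ge N$, it implies $m\gtrsim KM^2\sigma^{-1}\log(N/\delta)$.

We have $\|\bJ(\vt)\|^2\lesssim K(1+\|\bc\|^2)$. So the matrices $\bJ_q^\top\bJ_q\one_{\|\bc_q(0)\|\le M}$ have norm $\lesssim KM^2$. By Cauchy--Schwarz and the choice of $M$, their mean differs from $\bG^\infty$ by $\lesssim Kn_d/m$, hence by at most $\sigma/10$. By~\eqref{eq_chernoff}, with probability at least $1-\delta$ the conclusions of Lemma~\ref{lem_init} hold together with
\begin{equation}\label{eq_G0}
\tfrac34\sigma\bI\preceq\bG(0)\preceq2\sigma_{\max}\bI .
\end{equation}

Take $\bar L$ as in the previous proof and $R=3\sqrt{\bar L/\sigma}$. Then $H^2R^2\lesssim K^2M^2\log(1/\delta)/(m\sigma)$, so $\|\bD-\bD(0)\|\le2HR\le\sqrt\sigma/20$ on $\B(2R)$. There the singular values of $\bD$ lie between $0.8\sqrt\sigma$ and $1.5\sqrt{\sigma_{\max}}$.

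Let $\bt\in\B(R)$ and $\cL(\bt)\le\bar L$. The GD step has length at most $3\eta\sqrt{\sigma_{\max}\bar L}\le R$. The new residual is $\bs-2\eta\bar\bD^\top\bD\bs$, where $\bar\bD$ is the average of the Jacobian along the step. Since $\|(\bar\bD-\bD)\bs\|\le0.1\sqrt\sigma\|\bs\|\le\|\bD\bs\|/8$, the new loss is at most
\[
\|\bs\|^2-\tfrac72\eta\|\bD\bs\|^2+9\eta^2\sigma_{\max}\|\bD\bs\|^2\le\|\bs\|^2-2\eta\|\bD\bs\|^2 .
\]
This is~\eqref{eq_descent}, and Lemma~\ref{lem_trap} applies. \qed

\section{Proofs for Section~\ref{sec_sgd}}\label{app_sgd}
Let $\E_t$ denote expectation given the initialization and the batches before step $t$. We write $\tilde\cL_t$ also for its value at $\bt(t)$. If $\max_i\|\nabla f_i(\bt(t))\|^2\le K$, then Cauchy--Schwarz and the variance formula for a sample mean give
\begin{equation}\label{eq_noise}
\|\bg_t\|^2\le4K\tilde\cL_t\le\frac{4KN}b\cL(t),\qquad\E_t\|\bg_t-\nabla\cL(t)\|^2\le\frac{4K}b\cL(t).
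\end{equation}

\subsection{Proof for Theorem~\ref{thm_sgd}}
Apply Lemma~\ref{lem_regular} with $\bar L\simeq n_d\log(1/\delta)/\tilde\delta$, chosen so that $\bar L\ge4\cL(0)/\tilde\delta$ on its event. Let $T$ be the first time at which $\bt(t)\notin\B(R)$ or $\cL(t)>\bar L$, and let $\cE=\{T=\infty\}$.

\emph{Contraction.} Since $N\sigma\le K$, we have $\eta\le b/(24NK)$. For $t<T$, \eqref{eq_noise} then gives $\eta\|\bg_t\|\le\sqrt{\bar L/K}$, so~\eqref{eq_smooth} applies. Using $3K\eta\le1/4$ and $12K^2\eta\cL(t)/b\le\sigma\cL(t)/2\le\|\nabla\cL(t)\|^2/4$, we get
\begin{align*}
\E_t\cL(t+1)&\le\cL(t)-\eta(1-3K\eta)\|\nabla\cL(t)\|^2+\frac{12K^2\eta^2}b\cL(t)\\
&\le\cL(t)-\frac\eta2\|\nabla\cL(t)\|^2\le(1-\eta\sigma)\cL(t).
\end{align*}
Hence $\E[\cL(t)\one_{T>t}]\le(1-\eta\sigma)^t\cL(0)$, which gives the stated rate.

\emph{Confinement.} Consider the martingales
\[
\bm X_t=\sum_{j<t\wedge T}\eta(\bg_j-\nabla\cL(j)),\qquad Y_t=\sum_{j<t\wedge T}\Big(\sqrt{\cL(j+1)}-\E_j\sqrt{\cL(j+1)}\Big).
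\]
By~\eqref{eq_noise} and the contraction,
\[
\E\|\bm X_t\|^2\le\frac{4K\eta^2}b\cdot\frac{\cL(0)}{\eta\sigma}\le\frac{\cL(0)}{6K}\le\frac{\cL(0)}{6\sigma}.
\]
The function $\sqrt\cL$ is $\sqrt K$-Lipschitz on $\B(2R)$. So each increment of $Y$ has conditional variance at most $K$ times that of the increment of $\bm X$, and $\E Y_t^2\le\cL(0)/6$. By Doob's maximal inequality, outside an event of probability at most $4\cL(0)/\bar L\le\tilde\delta$,
\[
\sup_t\|\bm X_t\|\le\tfrac12\sqrt{\bar L/\sigma},\qquad\sup_t|Y_t|\le\tfrac14\sqrt{\bar L}.
\]
Assume these bounds. By Jensen's inequality, \eqref{eq_path} holds for $t<T$ with $\E_t\sqrt{\cL(t+1)}$ in place of $\sqrt{\cL(t+1)}$. Summing it gives, for every finite $t\le T$,
\[
\sqrt{\cL(t)}+\sqrt{\sigma/8}\sum_{j<t}\eta\|\nabla\cL(j)\|\le\sqrt{\cL(0)}+Y_t\le\tfrac34\sqrt{\bar L}.
\]
Thus $\cL(t)<\bar L$ and $\|\bt(t)-\bt(0)\|\le(\frac34\sqrt8+\frac12)\sqrt{\bar L/\sigma}<R$. So $T=\infty$. \qed

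\subsection{Proof for Theorem~\ref{thm_sgd_general}}
Put $r^2=2\cL(0)/\sigma$ and $\zeta^2=\sigma/(256\ell)$. We may assume $r>0$, and we note that $\ell>1$. As in Appendix~\ref{app_general}, with probability at least $1-\delta$ we have Lemma~\ref{lem_init}, \eqref{eq_G0} and $5Hr\le\zeta$. So on $\B(5r)$,
\[
\|\nabla f_i-\nabla f_i(\bt(0))\|\le\zeta,\qquad\|\nabla f_i\|^2\le K,\qquad\bG\succeq\tfrac\sigma2\bI .
\]

\emph{Distance to the interpolating set.} Let $Z$ be the set of zeros of $\cL$ in $\B(5r)$, and let $V(\bt)=\operatorname{dist}(\bt,Z)^2$. Suppose that $\bt\in\B(3r)$ and $2\cL(\bt)/\sigma<4r^2$. Solve $\dot\bz=-\bD(\bz)\bG(\bz)^{-1}\bs(\bt)$ with $\bz(0)=\bt$. The speed is at most $\sqrt{2\cL(\bt)/\sigma}$, so the solution stays in $\B(5r)$ up to time $1$. Also $\bs(\bz(u))=(1-u)\bs(\bt)$. Hence $\bz(1)\in Z$ and $V(\bt)\le2\cL(\bt)/\sigma$.

In particular, there is $\bt^*\in Z\cap\B(r)$. Let $T$ be the first time at which $\|\bt(t)-\bt^*\|>2r$, and let $\cE=\{T=\infty\}$. For $t<T$ we have $\bt(t)\in\B(3r)$ and $V(t)\le4r^2$. So, whether or not $2\cL(t)/\sigma<4r^2$,
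\[
\tfrac\sigma2V(t)\le\cL(t)\le KV(t).
\]

\emph{Contraction.} Let $t<T$, $\bz\in Z$ and $x=\|\bt(t)-\bz\|$. Since $f_i(\bz)=y_i$, we have $|f_i(\bt(t))-y_i-\langle\nabla f_i(\bt(t)),\bt(t)-\bz\rangle|\le2\zeta x$. Therefore $\langle\bg_t,\bt(t)-\bz\rangle\ge2\tilde\cL_t-4\zeta x\tilde\cL_t^{1/2}$. With~\eqref{eq_noise} and $4K\eta\le1$,
\begin{equation}\label{eq_aim}
\|\bt(t+1)-\bz\|^2-x^2\le-3\eta\tilde\cL_t+8\eta\zeta x\tilde\cL_t^{1/2}\le-\tfrac52\eta\tilde\cL_t+32\eta\zeta^2x^2 .
\end{equation}
Taking $\bz$ nearest to $\bt(t)$ gives $\E_tV(t+1)\le(1-\eta\sigma)V(t)$. Hence $\E[\cL(t)\one_{T>t}]\le Kr^2(1-\eta\sigma)^t$, which is the stated rate.

\emph{Confinement.} Use~\eqref{eq_aim} with $\bz=\bt^*$, so that $x\le2r$. Let $t_0=\lceil\ell/(\eta\sigma)\rceil\le2\ell/(\eta\sigma)$. Whatever the batches are, the steps $t<t_0\wedge T$ increase $\|\bt(t)-\bt^*\|^2$ by at most $128\eta\zeta^2r^2t_0\le r^2$ in total. The later steps increase it by at most $\Sigma=16\eta\zeta r\sum_{t\ge t_0}\tilde\cL_t^{1/2}\one_{T>t}$. By Jensen's inequality and the contraction,
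\[
\E\Sigma\le16\eta\zeta\sqrt K\,r^2\sum_{t\ge t_0}(1-\eta\sigma)^{t/2}\le\frac{32\zeta\sqrt K}\sigma\,r^2e^{-\ell/2}\le\tilde\delta r^2 .
\]
By Markov's inequality, $\Sigma\le r^2$ with probability at least $1-\tilde\delta$. In that case $\|\bt(t)-\bt^*\|^2\le3r^2$ for all finite $t\le T$, so $T=\infty$. \qed

\section{Proofs for Section~\ref{sec_lower}}\label{app_lower}
\subsection{Proof for Theorem~\ref{thm_lower}}
Here $f=m^{-1/2}\omega^{-2}\sum_qc_q\sin(\omega a_q)$ and $\sigma=\omega^{-4}\E\sin^2(\omega a)+\omega^{-2}\E\cos^2(\omega a)$. The bounds on $\sigma$ follow from $\E\cos^2(\omega a)=(1+e^{-2\omega^2})/2$. Write $\bc=(c_q)_q$. For all parameters, $|f|\le\omega^{-2}\|\bc\|$ and $\|\nabla_{\bc}f\|\le\omega^{-2}$.

By Markov's inequality, $\|\bc(0)\|\le\omega^2/4$ with probability at least $1-16m\omega^{-4}\ge1-64m\sigma^2$. In that case $9/16\le\cL(0)\le25/16$. While $\|\bc\|\le\omega^2/2$, we have $|f|\le1/2$. Then $\cL\ge1/4$, and one step moves $\bc$ by at most $3\eta\omega^{-2}$. By induction, $\|\bc(t)\|\le\omega^2/2$ for all $t\le\omega^4/(12\eta)$. This range includes all $t\le1/(48\eta\sigma^2)$. \qed

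\subsection{Proof for Theorem~\ref{thm_sharp}}
Fix a small $\tau>0$ and let $k\to\infty$. Take the $N=k+1$ inputs $x_j=j\Delta$ for $0\le j\le k$, where $\Delta=\tau/k$. Define $\rho$ by $\rho^3=\pi^2/\Delta$. Note that $\sigma\le K/N\to0$. The constants $C$ and $c>0$ may depend on $\tau$, while those in $O(\tau)$ are absolute.

We have $\bu_j=(1,x_j)$, $\be=(1,0)$ and $U=\sqrt2$. For $\bv\in\R^N$, put $\nu_j=v_j/\sqrt N$ and $F(\ba)=\sum_j\nu_j\tanh(a_1+a_2x_j)$. Then
\[
\|\bJ(\vt)\bv\|^2=\Big(\sum_j\nu_j\Big)^2+F(\ba)^2+c_2^2\|\nabla F(\ba)\|^2 .
\]

\emph{Step 1: a lower bound on $\sigma$.} Let $\|\bv\|=1$ and choose $j$ with $|\nu_j|\ge1/N$. Use~\eqref{eq_T} with $\ba=(0,\rho)$, $\lambda=1$ and $y=z_j\le\tau\rho$. The points $z_i$ have spacing $\rho\Delta$. So $\nu_j$ is the average of $e^{-\ii\xi z_j}T(z_j,\xi)$ over $|\xi|\le\pi/(\rho\Delta)=\rho^2/\pi$. Since $2\mu\tau^2\le2\tau$, this gives
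\[
1/N\le C\|F\|_\gamma^{1-\tau}e^{(3/4+3\tau)\rho^2}.
\]
As $\bv^\top\bG^\infty\bv\ge\|F\|_\gamma^2$ and $N\le C\rho^3$, for large $k$ we obtain
\begin{equation}\label{eq_sigma}
\sigma\ge e^{-(3/2+O(\tau))\rho^2}.
\end{equation}

\emph{Step 2: a direction that typical neurons barely see.} Now take $\nu_j=(-1)^j\binom kj2^{-k}$. Then $\sum_j\nu_j=0$ and $\sum_j|\nu_j|=1$, so $\|\bv\|\ge1$. The identity $\tanh z=\int_0^\infty\sin(\xi z)/\sinh(\pi\xi/2)\,d\xi$ gives
\[
|F(\ba)|\le\int_0^\infty\frac{|\sin(\xi a_2\Delta/2)|^k}{\sinh(\pi\xi/2)}\,d\xi .
\]
Let $\|\ba\|\le r$ with $1\le r\le2\rho$, and split the integral at $\xi_0=(1-\tau)\pi/(r\Delta)$. Below $\xi_0$ the numerator is at most $\cos^{k-1}(\pi\tau/2)\,\xi r\Delta/2$, and above $\xi_0$ it is at most $1$. Hence
\[
|F(\ba)|\le C\big(e^{-c\rho^3}+e^{-(1-\tau)\rho^3/(2r)}\big).
\]
By~\eqref{eq_local}, for $\|\ba\|\le\rho$,
\[
\|\bJ(\vt)\bv\|^2\le C(1+c_2^2)\big(e^{-c\rho^3}+e^{-(1-2\tau)\rho^3/(\|\ba\|+1)}\big).
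\]
Put $s_0=1-\epsilon$ and $\chi(s)=1/s+s^2/2$. The function $\chi$ decreases strictly on $(0,1]$, so $\chi(s_0)>\chi(1)=3/2$. Integrate the last bound against the Gaussian density, writing $s=(\|\ba\|+1)/\rho$. For large $k$,
\begin{equation}\label{eq_bulk}
\E\big[\|\bJ(\vt)\bv\|^2\one_{\|\ba\|\le s_0\rho}\big]\le e^{-(1-3\tau)\chi(s_0)\rho^2}.
\end{equation}

\emph{Step 3: removing the other neurons.} Obtain $\bt$ from $\bt(0)$ by setting to zero every neuron with $\|\ba_q(0)\|>s_0\rho$. Since $\bJ(\bm0)\bv=\bm0$ and $\|\bv\|\ge1$, the left side of~\eqref{eq_bulk} bounds $\E\lambda_{\min}(\bG(\bt))$. By~\eqref{eq_sigma}, $\E\lambda_{\min}(\bG(\bt))/\sigma\to0$ if $\tau$ is small enough in terms of $\epsilon$.

Also $\E\|\bt-\bt(0)\|^2\le Cm\rho^2e^{-s_0^2\rho^2/2}$. Using $m\le\sigma^{-4/3+\epsilon}$, \eqref{eq_sigma} and $s_0^2\ge1-2\epsilon$,
\[
\sigma\,\E\|\bt-\bt(0)\|^2\le C\rho^2\sigma^{-1/3+\epsilon}e^{-s_0^2\rho^2/2}\le C\rho^2e^{-(\epsilon/2-O(\tau))\rho^2}\to0
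\]
for small $\tau$. Markov's inequality gives both claims. \qed

\end{document}
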